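\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,xcolor}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\thresh}{\operatorname{\tt THRESH}}
\newcommand{\error}{{\rm error}}
\newcommand{\Alg}{\mathit{ScaleChain}}
\newcommand{\note}[1]{\par{\footnotesize\color{darkgray}\% #1\par}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Private Quasi-Concave Optimization and Thresholds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Stemmer [RANDOM 2013] proved that a quasi-concave quality function on $T$ ordered solutions can be maximized under $(\epsilon,\delta)$-differential privacy with error $2^{O(\log^*T)}$. This theorem underlies their separations between pure and approximate privacy for threshold functions.

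We give a short, self-contained proof. Our algorithm makes at most $\log^*T$ random draws with exponential weights. Each draw after the first is centered at an exact, non-private optimum, and its width is set by the preceding draw. A single event implies both accuracy and privacy, so the algorithm needs no partition of the range, stability test, or choosing mechanism.

The proof covers every recursion depth $N$, gives privacy on all databases, and reduces the factor $8^N$ in the original bound to $2^N$. From it we recover the efficient proper learner and the efficient sanitizer for thresholds.
\end{abstract}

\section{Introduction}

Choosing a good element of an ordered set is among the most basic tasks in private data analysis. Beimel, Nissim, and Stemmer~\cite{BNS} discovered that its cost under approximate differential privacy is governed by the iterated logarithm of the size of the set. This paper gives a simpler proof of their theorem.

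\paragraph{Differential privacy.}
A private algorithm~\cite{DMNS06,DKMMN06} behaves almost identically on two databases that differ in one record: the probability of any event grows by at most a factor $e^\epsilon$ and an additive term $\delta$. The guarantee is called \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.

\paragraph{Private learning.}
A private learner~\cite{KLNRS} is a PAC learner that is differentially private with respect to its sample. For the class $\thresh_d$ of thresholds over $2^d$ points, a constant number of examples suffices without privacy, while pure privacy requires $\Omega(d)$ examples~\cite{FX14}. With approximate privacy, Beimel et al.~\cite{BNS} brought this down to $2^{O(\log^*d)}$. They noticed that the number of examples a threshold classifies correctly is a quasi-concave function of the threshold, and they designed a private optimizer, $\mathit{RecConcave}$, for all such functions.

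\paragraph{Sanitization.}
A sanitizer~\cite{BLR} privately produces a synthetic database on which every predicate in a given class has roughly the same frequency as on the input. For $\thresh_d$, pure privacy again requires $\Omega(d)$ records~\cite{BBKN}, and repeated use of $\mathit{RecConcave}$ shows that $2^{O(\log^*d)}$ records suffice with approximate privacy~\cite{BNS}.

\subsection{Our Contributions}

The main theorem of Beimel et al.~\cite[Theorem~3.15]{BNS} concerns a sensitivity-1 quality function $Q$ on $\{0,\dots,T\}$ and a recursion depth $N$. It provides an algorithm that is $(\epsilon,\delta)$-private on all databases. If $Q(S,\cdot)$ is quasi-concave and
\begin{equation}\label{eq:BNS}
\max_x Q(S,x)\;\geq\; r\;\geq\; 8^N\cdot\frac{36N}{\alpha\epsilon}\left(\log\frac{6N}{\beta\delta}+\log^{(N)}T\right),
\end{equation}
then with probability at least $1-\beta$ the algorithm finds a solution of quality at least $(1-\alpha)r$. We prove this statement with $2^N\cdot12N$ in place of $8^N\cdot36N$, by an algorithm that is given neither $r$ nor $\alpha$ (Theorem~\ref{thm:main}). Error $\widetilde O(2^{\log^*T})$ was already obtained by Cohen et al.~\cite{CLNSS}, who also showed that the base $2$ is optimal. Our contribution is the proof, which consists of two claims and two lemmas, each a few lines long, and invokes no earlier result.

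\paragraph{Tools.}
We keep the central idea of~\cite{BNS}: finding the \emph{length} $K$ of the interval of good solutions, up to a factor of two, is a problem of the same kind on a logarithmically smaller range. What we replace is the passage from a length to a solution. We compute an exact optimum $p$, with no attempt at privacy, and draw
\begin{equation}\label{eq:draw}
z\quad\text{with probability proportional to}\quad \exp\big(-\eta\cdot{\rm loss}(z)-\gamma\,|z-p|/K\big)
\end{equation}
for small parameters $\eta,\gamma$. If $K$ is not too large, the good solutions receive enough weight and the draw is accurate. If $K$ is not too small, changing one record moves $p$ by less than $2K$ and the draw is private. Thus the accuracy of one draw gives both the accuracy and the privacy of the next.

\paragraph{Implications for private learning and sanitization.}
One run of the algorithm properly learns $\thresh_d$ (Theorem~\ref{thm:learn}), and one run for each of $O(1/\alpha)$ quantiles sanitizes it (Theorem~\ref{thm:san}). Both constructions are efficient, and their bounds imply those of~\cite[Theorems~3.18 and~4.13]{BNS}.

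\subsection{Open Questions}

For the special case of thresholds, $\widetilde O(\log^*d)$ examples are known to suffice~\cite{CLNSS}. We do not reprove this later result, and by the lower bound in the same paper it cannot follow from a general error bound for quasi-concave optimization. Can a chain of draws such as~\eqref{eq:draw} exploit the additional structure of thresholds and reach this bound as simply?

\subsection{Other Related Work}

The closest work is $\mathit{RecConcave}$ itself. Step~2 of our algorithm is a recentered form of its Steps~3--4. After the recursive call, $\mathit{RecConcave}$ builds two shifted partitions of the range, runs a propose-test-release procedure on each, and applies the exponential mechanism to the two selected cells. The draw~\eqref{eq:draw} replaces all of these steps. Afzali, Ashtiani, and Smith~\cite{AAS} recently gave a version of $\mathit{RecConcave}$ that needs no quality promise and retains the factor $8^{\log^*T}$. The optimizer of Cohen et al.~\cite{CLNSS} also needs no promise. It goes through a reduction to the interior point problem under a strengthened notion of privacy, and uses their Reorder-Slice-Compute paradigm.

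Several other proofs address thresholds through the interior point problem. Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV} pair the records at random, recurse on the lengths of common prefixes, and find a prefix with the choosing mechanism. Bun, Dwork, Rothblum, and Steinke~\cite{BDRS} treat a generalized interior point problem, recursing on the levels of a binary tree and selecting a node by stability. Kaplan et al.~\cite{KLMNS} obtained the first bound polynomial in $\log^*d$, using a random path in the tree, the choosing mechanism, and the exponential mechanism. Each of these proofs relies on a separate private procedure for selecting one of very many cells, which has its own analysis. Our proof never selects a cell.

Some of our ingredients are familiar from other settings. Dwork and Lei~\cite{DL09} estimate a scale privately before estimating a location. Local sensitivity is due to Nissim, Raskhodnikova, and Smith~\cite{NRS}, and Karwa et al.~\cite{KRSY} calibrate noise to a private upper bound on it; the number $2K$ is such a bound for $p$. The exponential mechanism~\cite{MT07} allows any fixed base measure, and Khodak et al.~\cite{KADV} use non-uniform ones for quantiles. In~\eqref{eq:draw} the base measure is centered at a point that depends on the data and is never released. Finally, Step~1 of our algorithm takes the quasi-concave envelope of $Q$, a device used in higher dimensions by Kaplan et al.~\cite{KMST}.

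\section{Preliminaries}

\paragraph{Notations.}
We write $[0,T]=\{0,1,\dots,T\}$ and $X_d=[0,2^d-1]$. An \emph{interval} is a set of consecutive integers. The symbol $\log$ denotes the base-2 logarithm, $\log^{(N)}$ is its $N$-fold iterate, and $\log^*T$ is the least $N\geq1$ with $\log^{(N)}T\leq1$. Throughout, $\alpha,\beta,\delta\in(0,1)$ and $0<\epsilon\leq1$. Larger $\epsilon$ is discussed in Remark~\ref{rem:eps}.

\subsection{Differential Privacy}

Two databases in $X^m$ are \emph{neighbors} if one is obtained from the other by replacing a record. A real function of the database has \emph{sensitivity 1} if its values on neighbors differ by at most $1$. A quality function $Q(S,x)$ has sensitivity 1 if this holds for each fixed solution $x$.

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $A$ is \emph{$(\epsilon,\delta)$-differentially private} if
$\Pr[A(S)\in F]\leq e^\epsilon\Pr[A(S')\in F]+\delta$
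whenever $S,S'$ are neighbors and $F$ is a set of outputs.
\end{definition}

The following fact is needed only for the sanitizer.

\begin{theorem}[\cite{DKMMN06}]\label{thm:comp}
Running $k$ independent $(\epsilon/k,\delta/k)$-differentially private algorithms on one database and publishing all their outputs is $(\epsilon,\delta)$-differentially private.
\end{theorem}

\subsection{Private Learning and Sanitization}

The class $\thresh_d$ consists of the predicates $c_0,\dots,c_{2^d}$ on $X_d$, where $c_j(x)=1$ exactly when $x<j$. For a distribution $\DDD$, let $\error_\DDD(c,h)=\Pr_{x\sim\DDD}[c(x)\neq h(x)]$.

\begin{definition}[\cite{KLNRS}]
A \emph{proper $(\alpha,\beta,\epsilon,\delta,m)$-PPAC learner} for a class $C$ is an $(\epsilon,\delta)$-differentially private algorithm with the following property. For all $c\in C$ and all $\DDD$, given $m$ independent examples from $\DDD$ labeled by $c$, it returns $h\in C$ such that $\error_\DDD(c,h)\leq\alpha$ with probability at least $1-\beta$.
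\end{definition}

\begin{definition}[\cite{BLR}]
An \emph{$(\alpha,\beta,\epsilon,\delta,m)$-sanitizer} for $C$ is an $(\epsilon,\delta)$-differentially private algorithm that maps each $S\in X^m$ to a database $\hat S$ with the following property. With probability at least $1-\beta$, for all $c\in C$, the fractions of records satisfying $c$ in $S$ and in $\hat S$ differ by at most $\alpha$.
\end{definition}

\subsection{Concentration Bounds}

The learner uses one form of the Chernoff bound: a binomial random variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

\section{Learning with Approximate Privacy}

We first motivate the optimizer, then analyze it, and then apply it to $\thresh_d$.

\subsection{Towards a Private Optimizer}

This subsection is informal. Suppose we wish to minimize a sensitivity-1 loss $\ell$ on $[0,T]$ that decreases to $\ell(p)=0$ and then increases. Let $v(k)$ be its $k$th smallest value. The draw~\eqref{eq:draw} places two demands on $K$.
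\begin{enumerate}
\item \emph{For accuracy, $v(K)$ should be small.} The factors $e^{-\gamma|z-p|/K}$ sum to about $2K/\gamma$, and about $K$ of this sum comes from the $K$ best solutions. So the loss of the draw should exceed $v(K)$ by only $O(\frac1\eta\log\frac1\gamma)$, regardless of $T$.
\item \emph{For privacy, $v(2K)$ should exceed $1$.} The optimum for a neighboring database has loss at most $1$ on the present one, so it then lies within distance $2K$ of $p$.
\end{enumerate}
We therefore fix a target $\tau$ and look for $K=2^j$ such that the segment from $v(2^j)$ to $v(2^{j+1})$ is close to $\tau$. The distance from $\tau$ to this segment is a new loss of the same shape, defined on about $\log T$ values of $j$. If we can minimize it to within $D$, then the choice $\tau=D+2$ gives $v(2K)\geq2$ and $v(K)\leq2D+2$. Each logarithm taken on the range thus roughly doubles the error.

\subsection{Solving Quasi-Concave Promise Problems by a Chain of Draws}

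\begin{definition}
A function $f$ on $[0,T]$ is \emph{quasi-concave} if $f(y)\geq\min\{f(x),f(z)\}$ whenever $x\leq y\leq z$. A function $\ell:[0,T]\to[0,\infty)$ is a \emph{valley} if it has a zero and $\{x:\ell(x)\leq t\}$ is an interval for every $t\geq0$.
\end{definition}

Fix $T\geq1$ and $1\leq N\leq\log^*T$. (The recursion in~\cite{BNS} is also never deeper than $\log^*T$.) Let $T_1=T$ and $T_{i+1}=\lfloor\log T_i\rfloor$, so that $T_i=\lfloor\log^{(i-1)}T\rfloor\geq1$ for $i\leq N$. Set
\[
\eta=\frac{\epsilon}{2N},\qquad
\gamma=\frac{\beta\delta}{6N},\qquad
\lambda=2+\frac1\eta\ln\frac{3T_N}{\gamma^2},\qquad
D_N=\lambda,\qquad D_i=2D_{i+1}+\lambda .
\]
None of these numbers depends on the database. The algorithm appears in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.95\textwidth}
{\bf Algorithm $\Alg$}\\
{\bf Inputs:} a range $[0,T]$, a sensitivity-1 quality function $Q$, parameters $\beta,\epsilon,\delta,N$, and a database $S$.
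\begin{enumerate}[rightmargin=8pt,itemsep=4pt]
\item For $x\in[0,T]$ let
$\displaystyle \ell_1(x)=\frac12\Big|\max_{y\leq x}Q(S,y)-\max_{y\geq x}Q(S,y)\Big|$.
\note{If $Q(S,\cdot)$ is quasi-concave, this is half the gap between $Q(S,x)$ and the optimum.}

\item For $i=1,\dots,N-1$: Let $v_i(1)\leq v_i(2)\leq\dots\leq v_i(T_i)$ be the $T_i$ smallest entries of the list $\ell_i(0),\dots,\ell_i(T_i)$, and let $v_i(k)=\infty$ for $k>T_i$. With $\tau_i=D_{i+1}+2$, define
\[
\ell_{i+1}(j)=\max\big\{0,\;\; v_i(2^j)-\tau_i,\;\; \tau_i-v_i(2^{j+1})\big\}\qquad\text{for } j\in[0,T_{i+1}].
\]
\note{This is the distance from $\tau_i$ to the segment between $v_i(2^j)$ and $v_i(2^{j+1})$. It is finite, as $2^j\leq T_i$.}

\item Draw $z_N\in[0,T_N]$, giving each $z$ probability proportional to the weight $\exp(-\eta\,\ell_N(z))$.

\item For $i=N-1,\dots,1$: Let $p_i$ be the leftmost zero of $\ell_i$. Draw $z_i\in[0,T_i]$, giving each $z$ probability proportional to the weight
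\[
\exp\big(-\eta\,\ell_i(z)-\gamma\,|z-p_i|/2^{z_{i+1}}\big).
\]

\item Return $z_1$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm $\Alg$.\label{fig:alg}}
\end{figure}

The two claims and two lemmas below hold for every database $S$, whether or not $Q(S,\cdot)$ is quasi-concave. Primes denote the objects computed from a neighbor $S'$. The first claim shows in particular that the points $p_i$ exist.

\begin{claim}\label{clm:valley}
Every $\ell_i$ is a valley and has sensitivity 1.
\end{claim}

\begin{proof}
The function $\ell_1$ is the absolute value of a non-decreasing function that vanishes at a maximizer of $Q(S,\cdot)$, so it is a valley. Suppose $\ell_i$ is a valley. The segments in Step~2 are consecutive and run from $v_i(1)=0$ to $\infty$. One of them contains $\tau_i$, so $\ell_{i+1}$ has a zero. As $\ell_{i+1}$ is a maximum of monotone functions of $j$, its sublevel sets are intervals.

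If every entry of a list changes by at most $1$, then so do its maximum and its $k$th smallest entry. Hence sensitivity 1 passes from $Q$ to $\ell_1$, from $\ell_i$ to the finite values $v_i(k)$, and from these to $\ell_{i+1}$. The infinite values do not depend on $S$.
\end{proof}

Next we check that an accurate draw meets both demands of the following one.

\begin{claim}\label{clm:scale}
Let $i<N$, let $\ell_{i+1}(j)\leq D_{i+1}$, and put $K=2^j$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At least $K$ points $z\in[0,T_i]$ satisfy both $\ell_i(z)\leq2D_{i+1}+2$ and $|z-p_i|<K$.
\item For every neighbor $S'$ of $S$ we have $|p_i-p_i'|<2K$.
\end{enumerate}
\end{claim}

\begin{proof}
By the definition of $\ell_{i+1}$ we have $v_i(K)\leq2D_{i+1}+2$ and $v_i(2K)\geq2$.

By the first inequality, the interval $\{z:\ell_i(z)\leq2D_{i+1}+2\}$ has at least $K$ points. It contains $p_i$, so it contains $K$ consecutive points one of which is $p_i$. This gives~(a).

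The interval $\{z:\ell_i(z)\leq1\}$ has at most $2K$ points. This follows from the second inequality if $2K\leq T_i$, and otherwise it holds for the whole range. The interval contains $p_i$, and it contains $p_i'$ because $\ell_i(p_i')\leq\ell_i'(p_i')+1=1$. This gives~(b).
\end{proof}

Call a sequence $(z_N,\dots,z_1)$ \emph{good for $S$} if $\ell_i(z_i)\leq D_i$ for all $i$. Let $b(S)$ be the probability that the sequence drawn on input $S$ is not good for $S$. The privacy analysis reduces to bounding this one number.

\begin{lemma}\label{lem:privacy}
For all neighbors $S,S'$ and every $F\subseteq[0,T]$,
\[
\Pr[\Alg(S)\in F]\leq e^\epsilon\Pr[\Alg(S')\in F]+4N\gamma+b(S).
\]
\end{lemma}

\begin{proof}
Fix a sequence that is good for $S$, and compare the draw of $z_i$ on $S$ and on $S'$, given the same earlier draws. By Claim~\ref{clm:valley} and Claim~\ref{clm:scale}(b), the exponent of every weight changes by at most $\eta+2\gamma$. So each weight, and hence also the sum of the weights, changes by a factor of at most $e^{\eta+2\gamma}$. Multiplying over the $N$ draws, the sequence is at most $e^{2N(\eta+2\gamma)}=e^{\epsilon+4N\gamma}$ times as likely on $S$ as on $S'$.

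Let $P$ be the probability, on input $S$, of drawing a good sequence with $z_1\in F$. Summing over these sequences gives
\[
P-4N\gamma\;\leq\; e^{-4N\gamma}P\;\leq\; e^\epsilon\Pr[\Alg(S')\in F].
\]
Finally, $\Pr[\Alg(S)\in F]\leq P+b(S)$.
\end{proof}

It remains to show that the draws are accurate.

\begin{lemma}\label{lem:utility}
For every database $S$ we have $b(S)\leq N\gamma$.
\end{lemma}

\begin{proof}
In Step~3, a zero of $\ell_N$ has weight $1$, while the points with $\ell_N(z)>D_N$ have total weight at most $T_Ne^{-\eta\lambda}\leq\gamma$. So $\ell_N(z_N)>D_N$ with probability at most $\gamma$.

Now let $i<N$, condition on earlier draws with $\ell_{i+1}(z_{i+1})\leq D_{i+1}$, and put $K=2^{z_{i+1}}$. By Claim~\ref{clm:scale}(a), the weights in Step~4 sum to at least $Ke^{-\eta(2D_{i+1}+2)-\gamma}$. The points with $\ell_i(z)>D_i$ are different from $p_i$, so their weights sum to at most
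\[
e^{-\eta D_i}\cdot2\sum_{s\geq1}e^{-\gamma s/K}\;\leq\; e^{-\eta D_i}\cdot\frac{2K}{\gamma}.
\]
The factor $K$ cancels in the ratio. Since $2e^\gamma\leq3$, the probability that $\ell_i(z_i)>D_i$ is at most
\[
\frac{2e^\gamma}{\gamma}\,e^{-\eta(\lambda-2)}\;\leq\;\frac3\gamma\cdot\frac{\gamma^2}{3}\;=\;\gamma .
\]
A union bound over the first draw that fails completes the proof.
\end{proof}

Together, the two lemmas give the main theorem.

\begin{theorem}\label{thm:main}
Let $Q:X^*\times[0,T]\to\R$ have sensitivity 1, let $1\leq N\leq\log^*T$, and put
\[
\Gamma=2^N\cdot\frac{12N}{\epsilon}\left(\log\frac{6N}{\beta\delta}+\log^{(N)}T\right).
\]
\begin{enumerate}
\item Algorithm $\Alg$ is $(\epsilon,\delta)$-differentially private.
\item If $Q(S,\cdot)$ is quasi-concave, then with probability at least $1-\beta$ the output satisfies
\[
Q(S,z_1)\geq\max_xQ(S,x)-\Gamma .
\]
In particular, it then satisfies $Q(S,z_1)\geq(1-\alpha)r$ whenever $\max_xQ(S,x)\geq r\geq\Gamma/\alpha$, and hence whenever~\eqref{eq:BNS} holds.
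\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 follows from Lemmas~\ref{lem:privacy} and~\ref{lem:utility}, as $5N\gamma\leq\delta$.

For Item~2, consider the two maxima in Step~1. The larger is $\max_yQ(S,y)$, and by quasi-concavity the smaller is $Q(S,x)$. By Lemma~\ref{lem:utility}, with probability at least $1-N\gamma\geq1-\beta$,
\[
\max_yQ(S,y)-Q(S,z_1)=2\ell_1(z_1)\leq2D_1=2(2^N-1)\lambda .
\]
Using $2\leq1/\eta$, then $\ln(3e)\leq\log6\leq\log\frac1\gamma$ and $\ln T_N\leq\log^{(N)}T$, we get
\[
\lambda\;\leq\;\frac1\eta\ln\frac{3eT_N}{\gamma^2}\;\leq\;\frac{6N}{\epsilon}\left(\log\frac1\gamma+\log^{(N)}T\right).
\]
Hence $2D_1\leq\Gamma$.
\end{proof}

\begin{remark}[Efficiency]\label{rem:time}
As usual for the exponential mechanism, we count operations on real numbers. The algorithm always runs in time polynomial in $T$. If $Q(S,\cdot)$ is given as a step function with $k$ pieces, it runs in time polynomial in $k$ and $\log T$. Indeed, $\ell_1$ is constant on the same pieces, so sorting them yields $p_1$ and the values $v_1(2^j)$. Every other range has at most $1+\log T$ points. In the last draw, the weight of any interval is a sum of at most $k+1$ geometric series, so $z_1$ can be sampled by repeated bisection.
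\end{remark}

\begin{remark}[Large $\epsilon$]\label{rem:eps}
We used $\epsilon\leq1$ only for the inequality $2\leq1/\eta$. For arbitrary $\epsilon>0$ the algorithm is still private and has error at most $\Gamma+2^{N+2}$. Some upper bound on $\epsilon$ is implicit in~\eqref{eq:BNS} as well. Without one, we could take $r=1$, $\alpha=\frac12$, $\beta=\delta=\frac14$, and $\epsilon=2^{O(\log^*T)}$, and let $Q(S,\cdot)$ be the indicator of the first record. The algorithm would output that record with probability at least $\frac34$, which forces $e^\epsilon\geq(T+1)/2$.
\end{remark}

\subsection{A Proper Private Learner for $\thresh_d$}

Given a labeled sample $S=(x_i,y_i)_{i=1}^m$, the learner sets $Q(S,j)=|\{i:c_j(x_i)=y_i\}|$ for $j\in[0,2^d]$. It runs $\Alg$ with parameters $\frac\beta2,\epsilon,\delta,N$ and returns $c_{z_1}$.

\begin{theorem}\label{thm:learn}
For each $1\leq N\leq\log^*(2^d)$, this is an efficient proper $(\alpha,\beta,\epsilon,\delta,m)$-PPAC learner for $\thresh_d$ with
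\[
m=O\left(\frac{2^N N}{\alpha\epsilon}\left(\log\frac{2N}{\beta\delta}+\log^{(N)}(2^d)\right)\right).
\]
For $N=\log^*(2^d)$, the dependence on $d$ is $\widetilde O(2^{\log^*d})$.
\end{theorem}

\begin{proof}
The function $Q$ has sensitivity 1 and at most $m+1$ pieces, so privacy and efficiency follow from Theorem~\ref{thm:main} and Remark~\ref{rem:time}. Let $\Gamma$ be the error bound for the parameters used, and let $m\geq2\Gamma/\alpha$.

Fix a target $c_t$ and a distribution $\DDD$. The set on which $c_j$ disagrees with $c_t$ grows as $j$ moves away from $t$ in either direction. Thus $Q(S,\cdot)$ is quasi-concave with maximum $m$, and with probability at least $1-\frac\beta2$ the output misclassifies at most $\Gamma\leq\alpha m/2$ examples.

On each side of $t$, consider the nearest $j$ with $\error_\DDD(c_t,c_j)>\alpha$, if there is one. By the Chernoff bound, these hypotheses (at most two) each misclassify more than $\alpha m/2$ examples, except with probability $2e^{-\alpha m/8}\leq2e^{-\Gamma/4}\leq\frac\beta2$. The same then holds for every hypothesis farther from $t$, and hence for every hypothesis with error above $\alpha$. So the output has error at most $\alpha$ with probability at least $1-\beta$.
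\end{proof}

\section{Sanitization with Approximate Privacy}

A list of approximate quantiles is a sanitized database for thresholds. This reduction is standard; a more economical form of it appears in~\cite{BNSV}. We write $\#[x_i<z]$ for the number of records of $S=(x_1,\dots,x_m)$ below $z$, and $\#[x_i\leq z]$ similarly.

Let $k=\lceil2/\alpha\rceil$, $T=2^d-1$, and $N=\log^*T$. For $s=1,\dots,k$, the sanitizer runs $\Alg$ with parameters $\frac\beta k,\frac\epsilon k,\frac\delta k,N$ on the quality function
\[
Q_s(S,z)=\min\left\{\#[x_i\leq z]-\frac{sm}{k},\;\;\frac{sm}{k}-\#[x_i<z]\right\},
\]
and obtains a point $u_s\in X_d$. It returns $\hat S=(u_1,\dots,u_k)$.

\begin{theorem}\label{thm:san}
This is an efficient $(\alpha,\beta,\epsilon,\delta,m)$-sanitizer for $\thresh_d$ with
\[
m=O\left(\frac{2^{\log^*d}\,\log^*d}{\alpha^2\epsilon}\,\log\frac{2\log^*d}{\alpha\beta\delta}\right).
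\]
\end{theorem}

\begin{proof}
Each $Q_s$ has sensitivity 1 and at most $2m+1$ pieces. Privacy follows from Theorems~\ref{thm:main} and~\ref{thm:comp}, and efficiency from Remark~\ref{rem:time}. Let $\Gamma$ be the error bound for one run, and let $m\geq2\Gamma/\alpha$. As $N\leq1+\log^*d$, this requirement has the stated order.

The function $Q_s(S,\cdot)$ is a minimum of two monotone functions, so it is quasi-concave. It is non-negative at the $\lceil sm/k\rceil$th smallest record. Hence, with probability at least $1-\beta$, we have $Q_s(S,u_s)\geq-\Gamma$ for all $s$. Assume this, fix a threshold $c_j$, and let $n=\#[x_i<j]$. Then
\begin{align*}
u_s<j\quad&\Longrightarrow\quad n\geq\#[x_i\leq u_s]\geq sm/k-\Gamma,\\
u_s\geq j\quad&\Longrightarrow\quad n\leq\#[x_i<u_s]\leq sm/k+\Gamma .
\end{align*}
So the number of indices $s$ with $u_s<j$ lies between $k(n-\Gamma)/m-1$ and $k(n+\Gamma)/m$. The fraction of $\hat S$ that satisfies $c_j$ therefore differs from $n/m$ by at most $\Gamma/m+1/k\leq\alpha$.
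\end{proof}

\end{document}
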